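# ON THE NUMBER OF FUNCTIONS NEEDED TO BREAK THE SUBDIFFERENTIAL FORMULA FOR AN UPPER ENVELOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volle proved that the formula

$$(*)\qquad \partial f(x)=\operatorname{co}\bigcup_{f_k(x)=f(x)}\partial f_k(x)+\sum_{i=1}^n N(\operatorname{dom}f_i,x)$$

holds for every representation $f=\max_{1\le i\le n}f_i$ by lower semicontinuous proper convex functions, provided that the epigraph of $f^*$ is weak\* complete and pointed. We show that without this hypothesis the number $n$ matters. Let $X$ be the dual of a Banach space $U$, with its weak\* topology, and let $d=\dim U^{**}/U$. If $(*)$ fails for some finite representation of $f$, it fails for one with at most $\max\{2,d+1\}$ functions. For each integer $m$ with $1\le m\le d$, there is a finite sublinear $f$ such that $(*)$ holds for all representations with $m$ functions and fails for one with $m+1$. Each such threshold also occurs on some incomplete inner product space. As an application, Choquet's convex hull formula for bounded sets determines the order of quasi-reflexivity of a Banach space.

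*Mathematics Subject Classification.* 49J52, 46B10, 52A07.
*Key words:* Upper envelope, subdifferential calculus, weakly complete convex set, quasi-reflexive space.

## 1. Introduction

Let $X$ be a real Hausdorff locally convex space with dual $X^*$, and let $\Gamma_0(X)$ be the set of lower semicontinuous proper convex functions on $X$. For $g\in\Gamma_0(X)$, we write $g^*$ for its conjugate, $E(g)$ for its epigraph, and

$$\partial g(x)=\{y\in X^*:\ g(x')\ge g(x)+\langle x'-x,y\rangle\ \text{ for all }x'\in X\}$$

for its subdifferential at $x\in\operatorname{dom}g$. The indicator function, support function and normal cone of a convex set $C$ are denoted by $I_C$, $\sigma_C$ and $N(C,x)$.

A *representation of length $n$* of $f\in\Gamma_0(X)$ is a family $f_1,\dots,f_n\in\Gamma_0(X)$ with $f=\max_i f_i$. The inclusion $\supset$ in $(*)$ is always true. Volle [18] obtained equality on all of $\operatorname{dom}f$ in two situations. In the first, all the $f_i$ but one are finite and continuous at a common point of the domain of the remaining one. In the second, his Theorem bis, $E(f^*)$ is weak\* complete and contains no line. The latter result rests on a theorem of Choquet [5]. Its hypothesis involves only the envelope, so it covers all representations of $f$, of all lengths.

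Later work has dealt with a given family of functions. There are formulas free of qualification conditions, at the price of closures and $\varepsilon$-subdifferentials [4], [11], and formulas with exact subdifferentials under weak continuity assumptions [7]. Closedness conditions and characterizations are given in [3], [15]. For the sum rule, the necessity of an interiority condition in Banach spaces is studied in [10], and the role of completeness in [19]. To our knowledge, the dependence on the length, for a fixed envelope, has not been examined. We measure it by the number

$$\nu(f)=\inf\{n:\ (*)\text{ fails, at some point of }\operatorname{dom}f,\text{ for some representation of length }n\}.$$

Thus $2\le\nu(f)\le\infty$, and Theorem bis asserts that $\nu(f)=\infty$ under its hypothesis.

Since calculus rules usually pass from two functions to $n$ by induction, one might expect $2$ and $\infty$ to be the only values of $\nu$. We shall see that every integer $\ge2$ occurs. Consequently, the weakest hypothesis on the envelope that ensures $(*)$ for $n$ functions is a different one for each $n$. When $X$ is the weak\* dual of a nonzero Banach space $U$, we determine the finite values of $\nu$: they are the integers $n$ such that

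$$2\le n\le\max\{2,\ 1+\dim U^{**}/U\}.$$

The upper bound is proved in Section 2 and the examples are built in Section 3. Section 4 returns to Choquet's theorem.

We need two elementary facts. First, the vertices $\theta_0,\dots,\theta_e$ of a regular simplex inscribed in the unit sphere of a Euclidean space of dimension $e\ge1$ satisfy

$$|\xi|\le e\max_j\theta_j\cdot\xi\qquad\text{for every vector }\xi.\tag{1}$$

The second fact disposes of functions with a thin domain.

LEMMA 1. *Let $f\in\Gamma_0(X)$, and suppose that the affine hull $\operatorname{aff}\operatorname{dom}f$ is not $X$. Then $f$ has a representation of length $2$ for which $(*)$ fails at every point where $\partial f$ is nonempty.*

PROOF. Choose $h$ outside the span of $\operatorname{dom}f-\operatorname{dom}f$, and put

$$g_\pm(x)=\min_{0\le t\le1}\big(f(x\mp th)-\sqrt t\,\big).$$

These functions are proper and convex. They are lower semicontinuous because $[0,1]$ is compact. By the choice of $h$, their domains intersect exactly in $\operatorname{dom}f$, and

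$$g_\pm(x\pm th)=f(x)-\sqrt t\qquad(x\in\operatorname{dom}f,\ 0\le t\le1).$$

Hence $f=\max(g_+,g_-)$ and $\partial g_\pm(x)=\emptyset$ on $\operatorname{dom}f$. The right side of $(*)$ is therefore empty. ∎

## 2. A general bound

We first work with cones. Let $V$ be a Banach space and $K\subset V$ a closed convex cone. We write $a\le b$ for $b-a\in K$. Let $K^+\subset V^*$ be the cone of functionals that are nonnegative on $K$, and let $\widehat K$ be the weak\* closure of $K$ in $V^{**}$. Then $\widehat K\cap V=K$. We assume that, for some integer $d\ge0$,

$$K^+-K^+=V^*,\tag{2}$$

$$\text{the image of }\widehat K\text{ in }V^{**}/V\text{ spans a space of dimension at most }d.\tag{3}$$

LEMMA 2. *Under (2) and (3):*

a) *there is $M$ such that $\|a\|\le M\|b\|$ whenever $0\le a\le b$;*

b) *if $a_k\in K$, $c\in K$ and $a_1+\dots+a_s\le c$ for all $s$, then $\sum a_k$ converges in norm.*

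PROOF. a) Each element of $K^+$ is bounded on the set of those $a$ for which $0\le a\le b$ for some $b$ with $\|b\|\le1$. By (2) and the uniform boundedness principle, this set is bounded.

b) By (2), $\sum|v(a_k)|<\infty$ for every $v\in V^*$. Suppose that the series diverges. Then there are sums $b_k$ of its terms, over disjoint finite blocks, with $\inf\|b_k\|>0$ and $\sum|v(b_k)|<\infty$ for every $v$. By the Bessaga–Pełczyński theorem [2], a sequence with these two properties has a subsequence equivalent to the unit vector basis of $c_0$. We pass to this subsequence and call its closed span $Y$.

The space $Y^{\perp\perp}\subset V^{**}$ is then identified with $\ell^\infty$, and $Y^{\perp\perp}\cap V=Y$ with $c_0$. For $A\subset\mathbb N$, the weak\* sum $\sum_{k\in A}b_k$ belongs to $\widehat K$ and corresponds to the characteristic function of $A$. Thus $d+1$ disjoint infinite sets $A$ give $d+1$ elements of $\widehat K$ that are independent modulo $V$. This contradicts (3). ∎

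The next proposition is the main step. Its proof uses decompositions that nearly maximize a convex functional, an idea taken from Choquet's theory of maximal measures (see [16] and, for noncompact sets, [9]).

PROPOSITION. *Assume (2) and (3). Let $K_1,\dots,K_n\subset K$ be closed convex cones, let $\rho,\tau\in K^+$, and put*

$$G=\{a\in K:\ \rho(a)=0,\ \tau(a)>0\}.$$

*Suppose that, for every covering of $V$ by $d+1$ closed convex cones $P_0,\dots,P_d$,*

$$G\subset\sum_{j=0}^d\operatorname{cl}\Big(\sum_{i=1}^nK_i\cap P_j\Big).\tag{4}$$

*Then $G\subset K_1+\dots+K_n$.*

PROOF. *Step 1: an inequality.* Take any $v_i\in K_i^+$, $1\le i\le n$, and regard $v=(v_1,\dots,v_n)$ as a weak\* continuous map from $V^{**}$ to Euclidean $\mathbb R^n$. For $c\in K$, set

$$\varphi(c)=\max_iv_i(c),\qquad\psi(c)=|v(c)|,\qquad\Psi(c)=\sup\sum_k\psi(c_k),$$

where the supremum is over all finite decompositions $c=\sum c_k$ with $c_k\in K$. By (2), $\psi$ is majorized on $K$ by a linear functional, so $\Psi$ is finite. Also $\Psi\ge\psi$, and $\Psi$ is superadditive. We claim that

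$$\varphi(c)\ge-\kappa\sqrt{\Psi(c)^2-\psi(c)^2}\quad\text{for }c\in G,\qquad\text{where }\kappa=\tfrac12(d+1)(d+n\sqrt n).\tag{5}$$

We may assume that $\varphi(c)<0$, so that $v(c)\ne0$. Let $\eta$ be the square root in (5). Let $p$ be $v$ followed by the orthogonal projection onto $v(c)^\perp$; thus $p(c)=0$.

Let $a\in V$ satisfy $0\le a\le c$, and write $v(a)=tv(c)+p(a)$. The decomposition $c=a+(c-a)$ gives

$$\Psi(c)\ge\sqrt{t^2\psi(c)^2+|p(a)|^2}+\sqrt{(1-t)^2\psi(c)^2+|p(a)|^2}\ge\sqrt{\psi(c)^2+4|p(a)|^2}.$$

Therefore

$$|p(a)|\le\eta/2\qquad(a\in V,\ 0\le a\le c).\tag{6}$$

Now consider the symmetric convex set $B=\{h\in V^{**}:c\pm h\in\widehat K\}$ and its span $S$. Applying (6) to $a=(c+h)/2$, we get $|p|\le\eta$ on $B\cap V$. Apply the Hahn–Banach theorem to each coordinate of $p$, with the gauge of $B$ as seminorm. This yields a linear map $\tilde p:S\to\mathbb R^n$ that agrees with $p$ on $S\cap V$ and satisfies $|\tilde p|\le\sqrt n\,\eta$ on $B$.

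By (3), $S\cap V$ has codimension at most $d$ in $S$. Hence $L=(p-\tilde p)(S)$ has dimension at most $d$. Let $q$ be $p$ followed by the orthogonal projection onto $L$. If $z$ and $c-z$ belong to $\widehat K$, then $2z-c\in B$, and so

$$|p(z)-q(z)|=\operatorname{dist}(p(z),L)\le\sqrt n\,\eta/2.\tag{7}$$

By (1), there are $\theta_0,\dots,\theta_d\in L$, of norm at most $1$ and not necessarily distinct, such that $|\xi|\le d\max_j\theta_j\cdot\xi$ on $L$. If $L=\{0\}$, take them all equal to $0$. The closed convex cones

$$P_j=\{a\in V:\ |q(a)|\le d\,\theta_j\cdot q(a)\}$$

cover $V$. By (4), $c=\sum_jl_j$, where each $l_j$ is the limit of a sequence in $\sum_iK_i\cap P_j$. The summands stay bounded by Lemma 2a). Taking weak\* cluster points, we obtain $l_j=\sum_iz_{ij}$, with $z_{ij}$ in the weak\* closure of $K_i\cap P_j$. In particular,

$$z_{ij}\in\widehat K,\qquad c-z_{ij}\in\widehat K,\qquad v_i(z_{ij})\ge0,\qquad|q(z_{ij})|\le d\,\theta_j\cdot q(z_{ij}).$$

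Since $l_j\in V$ and $0\le l_j\le c$, inequality (6) gives

$$\sum_i|q(z_{ij})|\le d\,|q(l_j)|\le d\eta/2.$$

Together with (7), this shows that $\sum_{i,j}|p(z_{ij})|\le\kappa\eta$.

Finally, write $v(z_{ij})=t_{ij}v(c)+p(z_{ij})$, so that $\sum t_{ij}=1$. Whenever $t_{ij}>0$,

$$0\le v_i(z_{ij})\le t_{ij}\varphi(c)+|p(z_{ij})|.$$

The positive $t_{ij}$ have sum at least $1$. Adding these inequalities gives $-\varphi(c)\le\kappa\eta$, which is (5).

*Step 2: approximate decompositions.* Let $c\in G$ and

$$\mathcal A=\{(a_1,\dots,a_n)\in K^n:\ a_1+\dots+a_n=c\}.$$

We show that $\mathcal A$ is at distance zero from $K_1\times\dots\times K_n$. Otherwise, separation provides $v_i\in K_i^+$ and $\delta>0$ such that

$$\sum_iv_i(a_i)\le-\delta\qquad\text{on }\mathcal A.\tag{8}$$

Define $\varphi,\psi,\Psi$ from these $v_i$. Given $\varepsilon>0$, choose a decomposition $c=\sum_{k=1}^Nc_k$ in $K$ with $\sum\psi(c_k)>\Psi(c)-\varepsilon$. After replacing $c_k$ by $(1-s)c_k+sc/N$, with $s>0$ small, we may suppose that all the $c_k$ lie in $G$.

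Since $\sum\Psi(c_k)\le\Psi(c)$, (5) and the Cauchy–Schwarz inequality give

$$\sum_k\varphi(c_k)\ge-\kappa\Big(\sum_k(\Psi-\psi)(c_k)\Big)^{1/2}\Big(\sum_k(\Psi+\psi)(c_k)\Big)^{1/2}\ge-\kappa\sqrt{2\varepsilon\Psi(c)}.$$

Assign to each $k$ an index $i$ with $v_i(c_k)=\varphi(c_k)$, and let $a_i$ be the sum of the $c_k$ assigned to $i$. Then $(a_i)\in\mathcal A$ and $\sum v_i(a_i)=\sum\varphi(c_k)$. For small $\varepsilon$, this contradicts (8).

*Step 3: exact decompositions.* For $0\le k\le n$, consider the following statement.

> $(H_k)$ For all $c\in G$ and $\varepsilon>0$, one can write $c=a_1+\dots+a_n$, where $a_i\in K_i$ for $i\le k$, while $a_i\in G$ and $\operatorname{dist}(a_i,K_i)<\varepsilon$ for $i>k$.

Step 2 gives $(H_0)$, after replacing $a_i$ by $(1-s)a_i+sc/n$ with $s>0$ small.

Assume $(H_{k-1})$, and let $c^0=c\in G$. For $s=1,2,\dots$, apply $(H_{k-1})$ to $c^{s-1}$ with tolerance $2^{-s}\varepsilon$. This gives $c^{s-1}=\sum_ia_i^s$, and we put $c^s=a_k^s\in G$. Then

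$$c=c^s+\sum_{i\ne k}(a_i^1+\dots+a_i^s).$$

By Lemma 2b), the series $a_i=\sum_sa_i^s$ converges for each $i\ne k$. So $c^s$ converges to some $a_k$, and $c=\sum a_i$.

We have $a_k\in K_k$, because $\operatorname{dist}(c^s,K_k)\to0$. For $i<k$, we have $a_i\in K_i$. For $i>k$, we have $a_i\in G$ and $\operatorname{dist}(a_i,K_i)\le\sum_s\operatorname{dist}(a_i^s,K_i)<\varepsilon$. Thus $(H_k)$ holds. The statement $(H_n)$ is the desired conclusion. ∎

Now let $U$ be a Banach space. Let $X=U^*$ carry the weak\* topology, or any other locally convex topology for which $X^*=U$; the choice affects neither $\Gamma_0(X)$ nor $\nu$. We put $d(U)=\dim U^{**}/U$, which is an integer or $\infty$. For $f\in\Gamma_0(X)$, let $d(f)$ be the dimension of the subspace of $U^{**}/U$ spanned by the classes of those $z\in U^{**}$ for which $z-f$ is bounded above. Clearly $d(f)\le d(U)$.

THEOREM 1. *Let $X=U^*$ be as above and $f\in\Gamma_0(X)$. Suppose that $(*)$ fails at $x\in\operatorname{dom}f$ for some finite representation of $f$. Then it fails at $x$ for a representation of length at most $\max\{2,d(f)+1\}$. If $\operatorname{aff}\operatorname{dom}f=X$, the length can be taken to be at most $d(f)+1$.*

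PROOF. The failure of $(*)$ implies that $\partial f(x)\neq\emptyset$. By Lemma 1, we may assume that $\operatorname{aff}\operatorname{dom}f=X$. We may also assume that $d=d(f)$ is finite, that $x=0$ and that $f(0)=0$. Suppose that $(*)$ holds at $0$ for all representations of length at most $d+1$. We prove it for an arbitrary representation $f_1,\dots,f_n$.

Let $V=U\times\mathbb R\times\mathbb R$. For $g\in\Gamma_0(X)$, put

$$K(g)=\{(y,r,t)\in V:\ t\ge0,\ \langle x',y\rangle\le r+tg(x')\ \text{ for all }x'\in\operatorname{dom}g\}.$$

This is the closed convex cone generated by $E(g^*)\times\{1\}$. Let $K=K(f)$ and $K_i=K(f_i)\subset K$. The coordinates $\rho(y,r,t)=r$ and $\tau(y,r,t)=t$ belong to $K^+$, and

$$G=\{(ty,0,t):\ t>0,\ y\in\partial f(0)\}.$$

Let $g\in\Gamma_0(X)$ satisfy $g\le f$. A point $(y,0,t)$ with $t>0$ lies in $K(g)$ exactly when $g(0)=0$ and $y/t\in\partial g(0)$. A point $(y,0,0)$ lies in $K(g)$ exactly when $y\in N(\operatorname{dom}g,0)$. As $\rho\ge0$ on $K(g)$, it follows that, for any representation $(g_j)$ of $f$,

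$$(*)\text{ holds at }0\iff G\subset\sum_jK(g_j).\tag{9}$$

It therefore suffices to check the hypotheses of the Proposition.

The cone $K^+$ contains $(0,0,1)$ and all the functionals $(-x',1,f(x'))$ with $x'\in\operatorname{dom}f$. These span $V^*$, which gives (2).

A point $(z,r,t)\in\widehat K$ satisfies the inequalities that define $K$. If $t>0$, then $z/t-f$ is bounded above. If $t=0$, then $z+y-f$ is bounded above for $y\in\partial f(0)$. This gives (3).

Finally, let the closed convex cones $P_0,\dots,P_d$ cover $V$. Put

$$A_j=\Big\{(y,r)\in\bigcup_iE(f_i^*):\ (y,r,1)\in P_j\Big\},\qquad g_j=\sup_{(y,r)\in A_j}\big(\langle\cdot,y\rangle-r\big),$$

and discard the indices for which $A_j$ is empty. The sets $A_j$ cover $\bigcup_iE(f_i^*)$, so the $g_j$ form a representation of $f$ of length at most $d+1$. By (9), every $c\in G$ is a sum of elements $l_j\in K(g_j)$, and necessarily $\rho(l_j)=0$.

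The set $E(g_j^*)$ is the closed convex hull of $A_j+(\{0\}\times\mathbb R_+)$. Hence

$$l_j=\lim_s\big(b_s+(0,\varepsilon_s,0)\big),\qquad b_s\in\sum_iK_i\cap P_j,\quad\varepsilon_s\ge0.$$

Since $\rho(b_s)\ge0$ and $\rho(l_j)=0$, we have $\varepsilon_s\to0$. This proves (4). ∎

REMARK. The weak\* completion of $E(f^*)$ consists of all pairs $(z,r)$, with $z$ a linear form on $X$, such that $z-r\le f$. If $E(f^*)$ is weak\* complete, then $d(f)=0$. If it is also pointed, no nonzero linear form is constant on $\operatorname{dom}f$, so $\operatorname{aff}\operatorname{dom}f=X$. As $(*)$ cannot fail for a single function, Theorem 1 then gives $\nu(f)=\infty$. For the spaces considered here, Volle's Theorem bis is thus the case $d(f)=0$ of Theorem 1.

## 3. Sharpness of the bound

Our examples are support functions. The following lemma is valid in every Hausdorff locally convex space $X$.

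LEMMA 3. *Let $C\subset X^*$ be a nonempty weak\* closed convex set such that $f=\sigma_C$ is finite everywhere. Given a representation $f_1,\dots,f_n$ of $f$, consider the weak\* closed convex sets $C_i=\{y:f_i^*(y)\le0\}\subset C$.*

a) *Suppose that, for some $x\in X$, every maximizing sequence of $\langle x,\cdot\rangle$ on $C$ converges weak\* to $u$. Then $u\in\bigcup C_i$.*

b) *If $C=\operatorname{co}\bigcup C_i$, then $(*)$ holds everywhere for $f_1,\dots,f_n$.*

c) *Let $D_1,\dots,D_n$ be nonempty weak\* closed convex sets whose convex hull is a proper weak\* dense subset of $C$. Then $(*)$ fails at $0$ for the representation $\sigma_{D_1},\dots,\sigma_{D_n}$.*

PROOF. a) Choose $i$ with $f_i(x)=\sigma_C(x)$, and choose $y_s\in\operatorname{dom}f_i^*$ with $\langle x,y_s\rangle-f_i^*(y_s)\to\sigma_C(x)$. Since $f_i^*\ge I_C$, the sequence $(y_s)$ is a maximizing sequence in $C$, and $f_i^*(y_s)\to0$. Lower semicontinuity gives $f_i^*(u)\le0$.

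b) Write $y\in\partial f(x)\subset C$ as a convex combination $\sum\lambda_iy_i$ with $y_i\in C_i$, keeping only the positive weights. We have $\langle x,y_i\rangle\le f_i(x)\le f(x)=\langle x,y\rangle$, so equality holds throughout. Hence $f_i(x)=f(x)$ and $y_i\in\partial f_i(x)$.

c) At $0$, the two sides of $(*)$ are $C$ and $\operatorname{co}\bigcup D_i$. ∎

The construction below starts from a vector version of James's triangular sequences [13], combined with Mazur's method of selecting basic sequences. Systems of this kind are familiar in the study of quasi-reflexivity [8], [17].

THEOREM 2. *Let $U$ be a Banach space, $X=U^*$ as in Section 2, and $m$ an integer with $1\le m\le d(U)$. There is a nonempty bounded closed convex set $C\subset U$ such that:*

a) *$(*)$ holds everywhere for every representation of $\sigma_C$ of length at most $m$;*

b) *there are $m+1$ nonempty closed convex sets whose convex hull is a proper dense subset of $C$.*

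*In particular, $\nu(\sigma_C)=m+1$.*

PROOF. Choose $z_1,\dots,z_m\in U^{**}$ independent modulo $U$. Let $Z$ be their span, and let $N\subset U^*$ be the subspace on which they all vanish. Since $U$ is closed in $U^{**}$, $Z$ is finite-dimensional and $U\cap Z=\{0\}$, there is $\gamma>0$ such that

$$\sup\{\langle x,y\rangle:\ x\in N,\ \|x\|\le1\}=\operatorname{dist}(y,Z)\ge2\gamma\|y\|\qquad(y\in U).$$

Fix $w\in U$ and $w^*\in N$ with $\langle w^*,w\rangle=1$, and put $Y_0=\mathbb Rw$. Given a finite-dimensional space $Y_{k-1}\subset U$, choose successively:

- a finite subset $N_k$ of the unit ball of $N$ such that $\max_{x\in N_k}\langle x,y\rangle\ge\gamma\|y\|$ on $Y_{k-1}$;
- functionals $x_{k,1},\dots,x_{k,m}\in U^*$ that vanish on $Y_{k-1}$ and satisfy $\langle x_{k,a},z_b\rangle=\delta_{ab}$;
- vectors $e_{k,1},\dots,e_{k,m}\in U$ such that $\|e_{k,b}\|\le2\|z_b\|$ and $e_{k,b}$ agrees with $z_b$ on $w^*$, on $N_1\cup\dots\cup N_k$, and on all the $x_{l,a}$ with $l\le k$.

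The last choice is possible by Helly's lemma. Let $Y_k$ be spanned by $Y_{k-1}$ and the $e_{k,b}$, and let $Y$ be the closure of $\bigcup Y_k$.

The set $\bigcup N_k$ separates the points of $Y$. Indeed, if it annihilates $y\in Y$, then $\gamma\|y'\|\le\|y'-y\|$ for all $y'\in\bigcup Y_k$, and so $y=0$.

Define $T_k:\mathbb R^m\to U$ by $T_k\xi=\sum_b\xi_be_{k,b}$, and $R_l:U\to\mathbb R^m$ by $R_ly=(\langle x_{l,a},y\rangle)_a$. The $T_k$ are uniformly bounded, and

$$R_lT_k=\begin{cases}\mathrm{Id}&\text{if }l\le k,\\0&\text{if }l>k,\end{cases}\qquad R_lw=0.\tag{10}$$

Moreover, the range of $T_k$ is annihilated by $w^*$ and by $N_l$ for $l\le k$. We set

$$C=\Big\{\sum_{k\ge1}\Big(T_k\xi^k+\frac{\lambda_k}{k}\,w\Big):\ \xi^k\in\mathbb R^m,\ |\xi^k|\le\lambda_k,\ \sum_k\lambda_k\le1\Big\}.\tag{11}$$

This is a bounded convex subset of $Y$. Its elements are the countable convex combinations of $0$ and of the points

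$$u_{k,\xi}=T_k\xi+w/k\qquad(k\ge1,\ |\xi|=1).$$

The set $C$ is closed. To see this, let a sequence in $C$ converge to $c\in Y$. Passing to a subsequence, we may assume that the parameters $(\xi^k,\lambda_k)$ converge for each $k$. The limiting parameters define a point $c'\in C$. The coefficient $\sum\lambda_k/k$ of $w$ converges to that of $c'$, and each $x\in N_l$ annihilates the terms $T_k\xi^k$ with $k\ge l$. Hence $c$ and $c'$ agree on $\bigcup N_l$, and $c=c'$.

a) Take a representation of $\sigma_C$ of length $n\le m$, and let $C_i$ be the sets of Lemma 3.

Fix $k$ and a unit vector $\xi$. By (10), the functional $y\mapsto\xi\cdot(R_k-R_{k+1})y$ takes the value $\xi\cdot\xi^k\le1$ at the point written in (11), and the value $1$ at $u_{k,\xi}$. Along a maximizing sequence, we must have $\xi^k\to\xi$, $\lambda_k\to1$ and $\sum_{l\ne k}\lambda_l\to0$. The sequence therefore converges in norm to $u_{k,\xi}$. By Lemma 3a), all the points $u_{k,\xi}$ belong to $\bigcup C_i$.

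Next we show that $0\in\bigcup C_i$. If not, choose $v_i\in U^*$ with $v_i\ge1$ on $C_i$, and then $k>\max_i|\langle v_i,w\rangle|$. Since $n-1<m$, there is a unit vector $\xi$ with $\langle v_i,T_k\xi\rangle=0$ for all $i<n$. Changing its sign if necessary, we also have $\langle v_n,T_k\xi\rangle\le0$. Then $\langle v_i,u_{k,\xi}\rangle<1$ for every $i$, so $u_{k,\xi}$ lies in no $C_i$. This is a contradiction.

Each point of $C$ is thus a countable convex combination of points of $\bigcup C_i$. Group the terms according to the index $i$. As the $C_i$ are bounded, closed and convex, we obtain $C=\operatorname{co}\bigcup C_i$, and Lemma 3b) applies.

b) With $\theta_0,\dots,\theta_m\in\mathbb R^m$ as in (1), put

$$D_j=\{y\in C:\ \theta_j\cdot R_1y\ge1/m\}\qquad(0\le j\le m).$$

Since $R_1u_{k,\xi}=\xi$, these sets are nonempty and together contain all the $u_{k,\xi}$. Their convex hull contains $w/k=\frac12(u_{k,\xi}+u_{k,-\xi})$, which tends to $0$. It is therefore dense in $C$.

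On the other hand, $w^*$ takes the value $\sum\lambda_k/k$ at the point written in (11), so it is strictly positive on $C\setminus\{0\}$. No $D_j$ contains $0$, and hence $0\notin\operatorname{co}\bigcup D_j$.

The last assertion follows from a), b) and Lemma 3c). ∎

In this example $E(\sigma_C^*)=C\times\mathbb R_+$ is pointed, so only the completeness in Theorem bis is missing. The same behaviour is possible for a norm topology.

THEOREM 2 bis. *For each integer $m\ge1$, there are an incomplete inner product space $X$ and a finite lower semicontinuous sublinear function $f$ on $X$ with $\nu(f)=m+1$.*

PROOF. Choose unit vectors $\xi^k\in\mathbb R^m$, $k\ge1$, such that every unit vector is a cluster point of $(\xi^k)$. Let $X$ be the space of real sequences $x$ for which there is $\eta\in\mathbb R^m$ with $x_k=\eta\cdot\xi^k$ for all large $k$. We give it the norm $(\sum2^{-k}x_k^2)^{1/2}$. It has countably infinite dimension, so it is incomplete. We have

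$$X\subset\ell^\infty,\qquad X^*=\Big\{y:\sum2^ky_k^2<\infty\Big\}\subset\ell^1.$$

Let $f(x)=\sup_kx_k$, which is finite and nonnegative. Then $f=\sigma_C$, where

$$C=\Big\{y\in X^*:\ y\ge0,\ \sum y_k\le1\Big\}.$$

Take a representation of length $n\le m$, with the sets $C_i$ of Lemma 3. A maximizing sequence of the $k$-th coordinate on $C$ converges in $\ell^1$, and hence weak\*, to the unit vector $e_k$. Thus $e_k\in\bigcup C_i$ for all $k$.

Suppose that $0\notin\bigcup C_i$. Choose $x^i\in X$ with $x^i\ge1$ on $C_i$, and let $\eta^i$ be the associated vectors. As in the preceding proof, some unit vector $\xi$ satisfies $\eta^i\cdot\xi\le0$ for all $i$. For a large $k$ with $\xi^k$ close to $\xi$, we get $x^i_k<1$ for all $i$. This is impossible, so $0\in\bigcup C_i$.

Now partition $\mathbb N$ into sets $J_i$ such that $e_k\in C_i$ for $k\in J_i$. The restriction of $y\in C$ to $J_i$ belongs to $X^*$. If it is nonzero, its normalization in $\ell^1$ is a weak\* limit of convex combinations of the $e_k$, $k\in J_i$, and so belongs to $C_i$. Hence $C=\operatorname{co}\bigcup C_i$, and $(*)$ holds by Lemma 3b).

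Finally, with $\theta_j$ as in (1), the $m+1$ weak\* closed convex sets

$$D_j=\Big\{y\in C:\ \sum_k(\theta_j\cdot\xi^k)\,y_k\ge1/m\Big\}$$

are nonempty and together contain all the $e_k$. Thus $\max_j\sigma_{D_j}=f$, and their convex hull is weak\* dense in $C$. It does not contain $0$, because the $D_j$ consist of nonzero nonnegative sequences. Lemma 3c) concludes the proof. ∎

REMARK. There is no such example on a Banach space $X$ with its norm topology. By the Attouch–Brezis theorem [1], the normal cone to the intersection of two closed convex subsets of a Banach space is the sum of their normal cones whenever their difference is absorbing. If $\operatorname{aff}\operatorname{dom}f=X$, then $E(f)-E(f)$ is absorbing, so this theorem applies repeatedly to the epigraphs of any representation. The proof of the first theorem of [18] then gives $(*)$. In view of Lemma 1, $\nu$ takes only the values $2$ and $\infty$ on such a space.

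## 4. Application

We first combine Theorems 1 and 2. The value $2$ is always attained on a nonzero space, by Lemma 1 applied to $I_{\{0\}}$.

COROLLARY 1. *Let $U\ne\{0\}$ be a Banach space and let $X=U^*$ carry the weak\* topology. The finite values of $\nu$ on $\Gamma_0(X)$ are exactly the integers $n$ with $2\le n\le\max\{2,d(U)+1\}$. Its finite values on the everywhere finite functions of $\Gamma_0(X)$ are exactly the integers $n$ with $2\le n\le d(U)+1$.*

We now turn to closed convex hulls. For a nonempty closed convex set $C\subset U$, let $\operatorname{as}C$ be its asymptotic cone and $b(C)=\operatorname{dom}\sigma_C$ its barrier cone. Let $C_1,\dots,C_n$ be nonempty closed convex sets that *generate* $C$, in the sense that $C=\overline{\operatorname{co}}\bigcup C_i$. Choquet [5, Corollary 6] proved that

$$C=\operatorname{co}\bigcup_{i=1}^nC_i+\sum_{i=1}^n\operatorname{as}C_i\tag{12}$$

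when $C$ is weakly complete and pointed. Let $\nu(C)$ be the least size of a generating family for which (12) fails, with $\nu(C)=\infty$ if there is none. As observed in [18], (12) is $(*)$ at the origin for the functions $\sigma_{C_i}$. Hence $\nu(\sigma_C)\le\nu(C)$.

COROLLARY 2. *Let $C$ be a nonempty closed convex subset of a Banach space $U$ such that $b(C)$ spans $U^*$. If $\nu(C)$ is finite, then $\nu(C)\le d(U)+1$. The finite values of $\nu$ on bounded sets are exactly the integers $n$ with $2\le n\le d(U)+1$.*

PROOF. For the first assertion, we may suppose that $d=d(U)$ is finite. Assume that (12) holds for all generating families of at most $d+1$ sets, and let $C_1,\dots,C_n$ be any generating family.

For a nonempty closed convex set $D\subset U$, let $K(D)$ be the closed cone generated by $D\times\{1\}$ in $V=U\times\mathbb R$. Its sections at heights $1$ and $0$ are $D$ and $\operatorname{as}D$. Put $K=K(C)$, $K_i=K(C_i)$, $\rho=0$ and $\tau(y,t)=t$. Then (12) is equivalent to $G\subset\sum K_i$.

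The functionals $(0,1)$ and $(-x,\sigma_C(x))$, $x\in b(C)$, lie in $K^+$ and span $V^*$. So (2) holds, and (3) is clear. Given a covering of $V$ by closed convex cones $P_0,\dots,P_d$, the nonempty sets among

$$D_j=\overline{\operatorname{co}}\Big\{y\in\bigcup_iC_i:\ (y,1)\in P_j\Big\}$$

generate $C$. Hence $G\subset\sum K(D_j)$. Since $K(D_j)\subset\operatorname{cl}(\sum_iK_i\cap P_j)$, condition (4) holds, and the Proposition gives (12).

Bounded sets have $b(C)=U^*$. The set of Theorem 2 satisfies $m+1=\nu(\sigma_C)\le\nu(C)\le m+1$. This proves the second assertion. ∎

Recall that $U$ is *quasi-reflexive of order $d$* when $d(U)=d$ is finite [6]. All orders occur, as the finite powers of James's space [12] show. Corollary 2 can be restated as follows.

COROLLARY 3. *For a Banach space $U$ and an integer $m\ge0$, the following are equivalent:*

a) *$U$ is quasi-reflexive of order at most $m$;*

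b) *if a bounded closed convex set $C\subset U$ is the convex hull of each of its generating families of $m+1$ sets, then it is the convex hull of each of its finite generating families.*

For $m=0$, this says that $U$ is reflexive exactly when every finite union of bounded closed convex sets has a closed convex hull. That case is classical and belongs with Klee's characterizations of reflexivity [14].

REMARK. Theorem 1 is proved only when $X^*$ is a Banach space whose dual is $X$. The Banach structure is used in Lemma 2 and in Steps 2 and 3 of the Proposition. We do not know whether a similar bound holds in every locally convex space.
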